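# Linear Diffusion Is a Universal Interaction for Residual Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion residual network (Diff-ResNet) moves all samples by one shared residual flow and lets them interact only through a fixed graph Laplacian. This interaction is linear, has no parameters and cannot be switched off. We prove that it is nevertheless universal. With at least two channels and one ReLU neuron per block, a Diff-ResNet uniformly approximates every Lipschitz message-passing flow in the same feature dimension, including softmax attention and backward diffusion. One choice of parameters serves all graphs of all sizes, and the total diffusion strength may be prescribed arbitrarily. When the target velocity is a network of bounded depth, the number of blocks is polynomial in its size, its stability constant and the inverse accuracy. We also determine exactly which node functions Diff-ResNets can approximate, and deduce that they approach the transductive Bayes error on connected graphs with distinct features. The simulation theorem fails with one channel, and it fails for incompressible convection.

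## 1 Introduction

A residual network [1] discretizes an ordinary differential equation (ODE) in which each sample moves on its own [2]. To let unlabeled samples influence a prediction, Wang, Dou, Bao and Shi [3] coupled the samples by graph diffusion:

$$\dot x_i=f(t,x_i)+\Gamma\sum_{j=1}^N w_{ij}(x_j-x_i),\qquad x_i\in\mathbb R^d,\quad 0\le t\le 1. \tag{1}$$

Only the convection $f$ is trained. Their analysis treats the two terms separately. If the components of the graph are the subclasses of the data, diffusion shrinks each subclass, and convection can then separate the classes. This leaves open what the two terms can compute together on a general graph.

One might expect the answer to be very little. The coupling in (1) only averages, it treats all channels alike, and its sign is fixed. The control cannot address an individual node or see the graph. Much later work therefore changes the coupling, by adding attention [4], repulsion [5] or transport along edges [6].

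We show that, given enough depth, (1) reproduces every Lipschitz message-passing flow. Our contributions are as follows.

- **Simulation.** For $d\ge2$, the approximation needs no extra channel and is uniform over all graphs and all bounded inputs (Theorem 1). In particular, one fixed convection reverses diffusion on every graph.
- **Efficiency.** For velocities given by networks of bounded depth, the overhead is polynomial and independent of the number of nodes (Theorem 2).
- **Exact expressive power.** We characterize the node functions that can be approximated, both uniformly and in probability (Theorem 3). We also identify obstructions to stronger statements (Proposition 1).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 gives applications, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Diffusion Mechanism

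Repeated averaging makes node features indistinguishable [7], which is one motivation for the richer couplings in [4], [5], [6]. Message passing is limited by color refinement [8]. With unrestricted width, it approximates every continuous function of the refined colors [9]; our Lemma 1 is a version of that result. Cai et al. [10] approximate softmax attention by message passing with a virtual node, using a width or depth that grows with the number of nodes. These constructions store a node's feature and its incoming messages separately. In (1) there is no such storage.

### 2.2 Neural ODEs

Without interaction, controlled flows approximate continuous maps in $L^p$ for $d\ge2$ [11], steer finite sets of points [12], [13], and approximate diffeomorphisms isotopic to the identity [14]. Uniform approximation of general functions requires extra channels [15].

The closest results with interaction are the following. Agrachev and Letrouit [16] prove generic controllability for a fixed number of particles. Cheng et al. [17] prove $L^p$ universality of transformer-type networks for a fixed number of tokens. Geshkovski, Rigollet and Ruiz-Balet [18] interpolate finitely many measures by controlling the attention parameters. Furuya, de Hoop and Peyré [19] obtain approximation that is uniform in the number of tokens, using trainable attention and an enlarged embedding. Theorem 1 is uniform over sizes and over graphs, keeps the feature dimension, and uses no control of the interaction.

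### 2.3 Simulation by Fast Controls

Enlarging a control system by sums, limits and conjugations is the method of Jurdjevic and Kupka [20]. In quantum control, an entangling two-body Hamiltonian is universal when the sites can be addressed individually [21]. Here all nodes receive the same control. Computing in an occupied register and then restoring it is an idea of Ben-Or and Cleve [22]. Our main new tool is Lemma 4, which lets a shared control multiply an interaction by a matrix, with either sign.

## 3 Diffusion Residual Networks

### 3.1 The ODE formulation

A *graph* is a row-stochastic matrix $W=(w_{ij})$ of any size $N$. It need not be symmetric, and it may be built from the inputs. Self-loops do not affect (1). Thus nonnegative weights with a common bound on their row sums can be put in this form by rescaling $\Gamma$ and adding self-loops.

The features form a matrix $X\in\mathbb R^{N\times d}$, with rows $x_i$ and columns, or *channels*, $x^1,\dots,x^d$. Let $\|X\|$ be its largest absolute entry. Let $\mathcal B_R$ be the set of all pairs $(W,X)$, of all sizes, with $\|X\|\le R$. We usually omit $W$ from the notation.

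With $\Delta=W-I$ and a single neuron, (1) becomes

$$\dot X=f(t,X)+\Gamma\Delta X,\qquad f(t,x)=a_t\,\sigma(u_t\cdot x+b_t). \tag{2}$$

Here $\sigma$ is the ReLU, $a_t,u_t\in\mathbb R^d$, and $f$ acts on each row.

### 3.2 The network

Let $f(x)=a\sigma(u\cdot x+b)$. A *block with step $\gamma$* is either the splitting step of [3],

$$X\mapsto(I+\gamma\Delta)(X+f(X)),$$

or the time-one map of $\dot X=f(X)+\gamma\Delta X$. A *Diff-ResNet* $\mathcal N$ is a composition of $s$ blocks of the same kind and the same step. Its *strength* is $s\gamma$.

Blocks of the second kind with $s\gamma=\Gamma$ give exactly (2), with parameters constant on $s$ equal intervals. All our positive results hold for both kinds.

## 4 Analysis of Diffusion Mechanism

### 4.1 Message-Passing Assumption

A *node function* $\Phi$ assigns to $(W,X)$ one real number $\Phi_i$ per node.

**Definition.** A *message-passing network* (MPN) of depth $0$ is an affine function of $x_i$. An MPN of depth $\ell+1$ is a linear combination of terms $\Phi$, $W\Phi$ and $g(\Phi)$. Here each $\Phi$ is an MPN of depth $\ell$, and each $g:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $|g(0)|\le1$. The MPN has *size* $S$ if $S$ bounds $d$, the number of terms in each combination, and the absolute value of each coefficient.

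The information available to message passing is the *color* $c_i=(c_i^0,c_i^1,\dots)$, where

$$c_i^0=x_i,\qquad c_i^{\ell+1}=\Big(c_i^\ell,\ \sum_jw_{ij}\,\delta_{c_j^\ell}\Big).$$

On $\mathcal B_R$ we have $c_i^\ell\in\Omega_\ell$, where $\Omega_0=[-R,R]^d$ and $\Omega_{\ell+1}=\Omega_\ell\times\mathcal P(\Omega_\ell)$. The space $\mathcal P(\Omega_\ell)$ of probability measures carries the weak topology, so all these spaces are compact and metrizable. We call $\Phi$ *color-continuous* on $\mathcal B_R$ if $\Phi_i=G(c_i)$ for a continuous function $G$ on $\prod_\ell\Omega_\ell$.

**Lemma 1.** *A node function is color-continuous on $\mathcal B_R$ if and only if it is a uniform limit of MPNs on $\mathcal B_R$.*

Fix $R\ge2$. A *message-passing flow* is a system $\dot X=F(t,X)$, $0\le t\le1$, defined on all graphs, with two properties.

**(A)** For each $t$, every channel of $F(t,\cdot)$ is color-continuous on $\mathcal B_{R+1}$.

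**(B)** There is $\Lambda\ge1$, independent of the graph, such that on $\mathcal B_{R+1}$
$$\|F(t,X)-F(t',X')\|\le\Lambda\,(|t-t'|+\|X-X'\|).$$

The velocity may depend nonlinearly on arbitrarily distant neighborhoods. It may also be computed with any number of hidden channels.

### 4.2 Theoretical Analysis

**Theorem 1 (Simulation).** *Let $d\ge2$, $\Gamma>0$ and $0<\varepsilon<1$, and let $F$ satisfy (A) and (B). There is $s_0$ such that, for every $s\ge s_0$, some Diff-ResNet $\mathcal N$ with $d$ channels, $s$ blocks and strength $\Gamma$ satisfies*

$$\|\mathcal N(X(0))-X(1)\|\le\varepsilon$$

*for every graph of every size and every solution of $\dot X=F(t,X)$ that stays in $\mathcal B_R$.*

The idea is to shrink a small disc in feature space by a large factor and turn it through an angle $\pi$. We let diffusion act briefly and then undo the deformation. A node in the disc has now moved against the diffusion, at a greatly amplified speed. Sweeping the disc across feature space gives this effect at every node. Other linear deformations transfer velocity between channels. A message can then be written as a tiny displacement of one channel, read into another, and erased.

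**Theorem 2 (Polynomial overhead).** *In Theorem 1, suppose that there are $\ell\ge1$ and $S\ge2$ with the following property. For all $t$ and $0<\delta<1$, every channel of $F(t,\cdot)$ is within $\delta$, on $\mathcal B_{R+1}$, of an MPN of depth $\ell$ and size $(S/\delta)^\ell$. Then one may take*

$$s_0\le\left(\frac{S\,R\,e^{\Lambda}\,(\Gamma+\Gamma^{-1})}{\varepsilon}\right)^{C(\ell)},$$

*where $C(\ell)$ depends only on $\ell$.*

The hypothesis holds, in particular, when the channels of $F$ are themselves MPNs of depth $\ell$ and size $S$. The factor $e^\Lambda$ is the usual stability bound for the target flow. The exponent does not depend on $d$, because each nonlinear deformation involves only two channels.

We next drop the requirement that the target be a flow.

**Theorem 3 (Expressive power).** *Fix a strength $\Gamma>0$.*

*(a) Append one zero channel to inputs with $m\ge1$ channels. The uniform limits on $\mathcal B_R$ of the last output channel of Diff-ResNets are exactly the color-continuous functions of the input. For the ODE (2), $m$ channels and an affine readout do not suffice.*

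*(b) Let $d\ge2$, and let $(W,X,o)$ be a random finite graph with features in $\mathbb R^d$ and a marked node $o$. Its distribution is arbitrary. A random vector $Y\in\mathbb R^d$ is a limit in probability of outputs $\mathcal N(X)_o$ of $d$-channel Diff-ResNets if and only if it is almost surely a measurable function of $c_o$.*

For (b), we use Theorem 1 to record a quantized value of $Y$ in the fine position of the first channel. The different values then lie in parallel slabs, and a shear separates them as in [3, Theorem 1].

The next result shows the limits of Theorem 1.

**Proposition 1.** *Consider the two-node graph with $w_{12}=w_{21}=1$, inputs $\|X\|\le1$, and the target $X\mapsto e^{-\Delta}X$. Solution maps of (1) cannot converge to this target*

1. *uniformly, if $d=1$;*
2. *uniformly, if the convection is divergence-free;*
3. *in $C^1$, if the convection is $C^1$ in $x$.*

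The shears used in [3] are divergence-free, so they cannot give Theorem 1. The third statement explains why linearizing around constant features does not reveal the theorem.

Linearity of the coupling, on the other hand, is inessential.

**Proposition 2.** *Let $H:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be smooth, with all derivatives of polynomial growth. Suppose that $\partial_yH(z,z)\neq0$ for some $z$. Then Theorem 1 remains true when the coupling $(\Delta X)_i$ in every block is replaced by $\sum_jw_{ij}H(x_i,x_j)$.*

## 5 Applications

### 5.1 Reversing Diffusion

Take $F=-T\Delta X$ with $T\ge1$. The solution starting at $e^{T\Delta}X_0$ has norm at most $\|X_0\|$ and ends at $X_0$. Hence a single Diff-ResNet recovers $X_0$ from its smoothed version, within $\varepsilon$, on every graph and for all $\|X_0\|\le R$. The number of blocks is polynomial in $d$, $R$, $e^T$, $\Gamma+\Gamma^{-1}$ and $1/\varepsilon$. Every interaction inside this network is itself a smoothing step.

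### 5.2 Attention

The velocity

$$F_i=\frac{\sum_jw_{ij}\,e^{Qx_i\cdot Kx_j}\,Mx_j}{\sum_jw_{ij}\,e^{Qx_i\cdot Kx_j}}$$

is a continuous function of $c_i^1$ and satisfies (B). If each row of $W$ is uniform on a neighborhood, this is masked softmax attention. The choices $w_{ij}=1/N$ and $w_{ij}=\mathbf 1_{j\le i}/i$ give full and causal attention. Thus attraction to the mean, or to the running mean, reproduces attention flows at all context lengths at once.

Theorem 2 also applies. Suppose that $|Qx|_2,|Kx|_2\le B$ on $[-R-1,R+1]^d$. In the quotient, we may replace $e^{q\cdot k}$ by $e^{|k|_2^2/2}e^{-|q-k|_2^2/2}$. The denominator is then at least $e^{-2B^2}$. By [23, Claim 1], the Gaussian kernel is uniformly within $\eta$ of an average of waves $\cos(\omega\cdot(q-k))$, whose number and frequencies are polynomial in $d$, $B$ and $1/\eta$. Each wave splits into two products, and products can be formed from squares. This gives the hypothesis of Theorem 2 with an absolute $\ell$, and with $S$ polynomial in $d$, $R$, $e^{B^2}$ and the entries of $Q,K,M$.

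### 5.3 Transductive Classification

**Corollary 1.** *In Theorem 3(b), let the marked node carry a label from a finite set, jointly distributed with $(W,X,o)$. The infimum of the error over Diff-ResNets with an affine classification layer is the Bayes error given $c_o$.*

*Suppose also that, almost surely, the features are pairwise distinct and every node is reachable from $o$. Then this infimum is the least error of any classifier that sees all of $(W,X,o)$ and does not depend on the numbering of the nodes.*

No cluster assumption is needed. Without diffusion, the error is at least the Bayes error given $x_o$ alone.

## 6 Conclusion

With two or more channels, a fixed linear diffusion and a shared convection generate every Lipschitz message-passing flow, uniformly over graphs. For networks of bounded depth, the overhead is polynomial. These are results about representation in exact arithmetic. The exponents are large, the diffusion step must be small, and we make no claim about training. It remains open whether Theorem 1 holds with a fixed step, and what the optimal overhead is.

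## Appendix A: Attainable Fields

Fields $V$ and maps $\Psi$ assign to $(W,X)$ an element of $\mathbb R^{N\times d}$, smoothly in $X$. We write $\partial$ for the derivative in $X$, and measure derivatives in the multilinear norms induced by $\|\cdot\|$. No constant below depends on $W$ or $N$.

To track complexity, we work with *families* whose members each carry a size $S\ge\max(d,2)$. The notation $\operatorname{poly}(\cdot)$ means a power of the product of its arguments, with an exponent that depends on the family but not on the member. A family is *tame* if, for each $k\ge0$, its derivatives of order $k$ are at most $\operatorname{poly}(S,R)$ on $\mathcal B_R$, for all $R\ge2$.

A statement about a constructed object refers to the family of all objects constructed in the same way. Its size is the maximum of the sizes and the indicated parameters used to construct it.

**Definition.** A tame family of fields $V$ is *attainable* at *prices* $0\le\tau(V)\le\operatorname{poly}(S)$ if there is $C$ with the following property. Whenever

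$$R\ge2,\qquad 0<\delta\le\tfrac12,\qquad 0<h\le(\delta/SR)^C,\qquad 0<\gamma\le h^C,$$

some Diff-ResNet with step $\gamma$ and strength at most $(\tau(V)+\delta)h$ satisfies

$$\|\mathcal N(X)-X-hV(X)\|\le\delta h\quad\text{on }\mathcal B_R.$$

A tame family of maps $\Psi$ is *free* if there is $C$ with the following property. Whenever $R\ge2$, $0<\eta\le\frac12$ and $0<\gamma\le(\eta/SR)^C$, some Diff-ResNet with step $\gamma$ and strength at most $\eta$ is within $\eta$ of $\Psi$ on $\mathcal B_R$.

Both properties persist when $C$ is increased.

**Lemma 2.** *The field $\Delta X$ is attainable at price $1$. A tame field $V_i=g(x_i)$, where $g$ depends on at most two coordinates, is attainable at price $0$.*

*Proof.* Since $\|\Delta\|\le2$, blocks with $f=0$ and total strength $t\le1$ give

$$X\mapsto X+t\Delta X+O(t^2\|X\|). \tag{3}$$

Taking $\lfloor h/\gamma\rfloor$ such blocks proves the first claim.

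For the second, approximate $g$ within $\delta/2$ on $[-R,R]^2$ by a sum $\tilde g$ of ReLU neurons. To do so, multiply $g$ by a smooth cutoff, truncate its Fourier series, and interpolate each plane wave piecewise linearly. The number $m$ of neurons and their coefficients are at most $\operatorname{poly}(S,R,1/\delta)$.

Suppose that a branch $f$ has supremum and Lipschitz constant at most $\beta$ on $\mathcal B_{R+2}$, and that $\beta+\gamma R\le1/10$. A block of either kind then equals

$$X+f(X)+\gamma\Delta X+O\big((\beta+\gamma R)^2\big)\quad\text{on }\mathcal B_{R+1}.$$

Use $m$ blocks whose branches are $h$ times the neurons of $\tilde g$. For large $C$, the states stay in $\mathcal B_{R+1}$, and the result is

$$X+h\tilde g(X)+O\big((h^2+\gamma)\operatorname{poly}(S,R,1/\delta)\big).$$

The strength is $m\gamma\le\delta h$. ∎

**Lemma 3.** *The following rules hold.*

1. *(Sums.) Let $V_1,\dots,V_m$ belong to an attainable family, and let $c_j\ge0$. Then $\sum c_jV_j$ is attainable at price $\sum c_j\tau(V_j)$. Its size includes $m$ and $\max c_j$.*
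2. *(Limits.) Let $V$ be tame and $\tau\le\operatorname{poly}(S)$. Suppose that, for all $R$ and $\delta$, the field $V$ is within $\delta$ on $\mathcal B_R$ of a member of a fixed attainable family, with size $\operatorname{poly}(S,R,1/\delta)$ and price at most $\tau+\delta$. Then $V$ is attainable at price $\tau$.*
3. *(Flows.) If $V$ is attainable at price $0$ and globally $L$-Lipschitz, its flow $e^{tV}$, $t\ge0$, is free. Its size includes $t$ and $e^{Lt}$. A composition of a bounded number of free maps is free.*
4. *(Conjugation.) If $V$ is attainable and $\Psi,\Psi^{-1}$ are free, then the field*
$$\Psi^*V(X)=(\partial\Psi(X))^{-1}V(\Psi(X))$$
*is attainable at the same price as $V$.*

*Proof.* (1) Discard the terms with $c_j\le h$, at a cost of $h^2\operatorname{poly}(S,R)$. Run the networks for the remaining steps $c_jh$ in succession, each with accuracy parameter $\delta/\operatorname{poly}(S)$ and radius $R+1$. Evaluating every $V_j$ at the initial state costs another $h^2\operatorname{poly}(S,R)$. Since $c_jh\ge h^2$, all conditions on $\gamma$ hold for large $C$. The strengths add.

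(2) Apply the definition to an approximant of accuracy $\delta/2$.

(3) Trajectories from $\mathcal B_R$ have norm at most $\operatorname{poly}(S,R)$. Each derivative of the flow solves a linear equation whose coefficient has norm at most $L$, and whose source is polynomial in lower derivatives of the flow and in derivatives of $V$. Grönwall's inequality gives tameness.

If $t\le\eta/\operatorname{poly}(S,R)$, use the empty network. Otherwise use $n$ approximate Euler steps with $h=t/n$. The error is at most $te^{Lt}(\delta+h\operatorname{poly}(S,R))$, and the strength is at most $\delta t$. Both are below $\eta$ for suitable $\delta$ and $h$ whose reciprocals are $\operatorname{poly}(S,R,1/\eta)$. The claim about compositions follows from the Lipschitz bounds in tameness.

(4) The field is tame because $(\partial\Psi)^{-1}=\partial(\Psi^{-1})\circ\Psi$. Taylor's formula gives

$$\Psi^{-1}\big(\Psi(X)+hV(\Psi(X))\big)=X+h\Psi^*V(X)+O\big(h^2\operatorname{poly}(S,R)\big).$$

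Implement $\Psi$ and $\Psi^{-1}$ with $\eta=h^2$. Implement the middle step with accuracy parameter $\delta/\operatorname{poly}(S,R)$. All radii involved are $\operatorname{poly}(S,R)$. ∎

By Lemma 2 and rule (1), every field that is an affine function of $x_i$ is attainable at price $0$.

## Appendix B: Multiplying an Interaction by a Matrix

**Lemma 4.** *Let $d\ge2$, and let $V$ be attainable at any price. Let $\Pi$ be a coordinate plane containing $e_p$ and $e_q$, where $p=q$ is allowed. Write $\bar x$ for the projection of $x$ onto $\Pi$, and let $\alpha:\Pi\to\mathbb R$ be tame. Then the field with rows*

$$\alpha(\bar x_i)\,V_i^q(X)\,e_p$$

*is attainable at price $0$.*

*Proof.* Fix $R$ and $\delta$, and let $Q=[-R-1,R+1]^2\subset\Pi$. By rule (2), it suffices to approximate the field within $O(\delta)$ on $\mathcal B_R$ by an attainable field of price $O(\delta)$ and size $\operatorname{poly}(S,R,1/\delta)$. Matrices on $\Pi$ are extended by zero on $\Pi^\perp$.

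*Step 1: reduction to positive determinant.* Let $K=\operatorname{poly}(S,R)$ bound $|\alpha|$ on $Q$, and put $E=e_pe_q^{\mathsf T}$. On $\Pi$,

$$\alpha E=(\alpha+K)(2I+E)+K(2I-E)+(\alpha+2K)(-2I).$$

The three scalar factors are nonnegative on $Q$. The three $2\times2$ matrices have positive determinant and come from a fixed finite list. It therefore suffices to treat $\beta(\bar x_i)GV_i$, where $G$ is on this list and $\beta\ge0$ has supremum and Lipschitz constant $\operatorname{poly}(S,R)$ on $Q$.

*Step 2: one deformation.* By polar decomposition, $G=e^{A_1}e^{A_2}$ for real matrices $A_1,A_2$. Multiply the fields $A_jy$ by a cutoff that equals $1$ near $0$ and is supported in the unit disc. The composition $\chi$ of their time-one flows equals $Gy$ near $0$, and is the identity outside the unit disc. Choose $0<r<1/2$ so that $\chi^{-1}(y)=G^{-1}y$ on $U=\{|y|<2r\}$.

Let $\rho_T$ be the time-$T$ flow of $\zeta(|y|)y$, where $\zeta$ is smooth, equals $1$ on $[0,r]$, and vanishes on $[2r,\infty)$. For $T\ge0$, put

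$$\varphi=\chi^{-1}\circ\rho_{-T},\qquad J(y)=(\partial\varphi(y))^{-1}.$$

Outside $U$, the matrix $J$ is bounded independently of $T$. The flow $\rho_{-T}$ preserves $U$, so on $U$ we have

$$J(y)=P(y)G,\qquad P(y)=\partial\rho_T(\rho_{-T}(y)).$$

The map $\rho_T$ is radial and increasing in the radius. Hence $P(y)$ is symmetric positive definite, and $P(Oy)=OP(y)O^{\mathsf T}$ for every rotation $O$. Moreover, $P=e^TI$ on $\{|y|\le r\}$. It follows that

$$\int_UP=\lambda I,\qquad \lambda\ge\pi r^2e^T,\qquad \int_U|P|_{\rm op}\le\int_U\operatorname{tr}P=2\lambda. \tag{4}$$

*Step 3: sweeping.* For $z\in Q$ and $0<\epsilon<1/2$, let $\varphi_z$ act on every node by

$$\bar x\mapsto z+\epsilon\,\varphi\big((\bar x-z)/\epsilon\big),$$

leaving the other coordinates fixed. It moves each node by at most $2\epsilon$. Both it and its inverse are compositions of three planar flows, with Lipschitz constants $O(1)$ and durations $1$, $1$ and $T$. By Lemma 2 and rule (3), they are free, with size $\operatorname{poly}(S,R,1/\epsilon,e^T)$. By rule (4), $\varphi_z^*V$ is attainable at price $\tau(V)$.

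Consider

$$V'=\frac1{\lambda\epsilon^2}\int_Q\beta(z)\,\varphi_z^*V\,dz.$$

At node $i$, put $y=(\bar x_i-z)/\epsilon$. The inverse Jacobian of $\varphi_z$ at this node equals $\mathbf 1_U(y)P(y)G$ plus a matrix bounded independently of $T$ and $\epsilon$. On $\mathcal B_R$, the bounded part contributes at most $\operatorname{poly}(S,R)/(\lambda\epsilon^2)$ to $V_i'$. Since $\bar x_i-\epsilon U\subset Q$, the other part contributes

$$\frac1\lambda\int_U\beta(\bar x_i-\epsilon y)\,P(y)\,G\,V_i\big(\varphi_{\bar x_i-\epsilon y}(X)\big)\,dy
=\beta(\bar x_i)\,GV_i(X)+O\big(\epsilon\operatorname{poly}(S,R)\big).$$

Here we used (4) and the Lipschitz bounds for $\beta$ and $V$. By the last inequality in (4), this error bound is independent of $T$.

Choose first $\epsilon=\delta/\operatorname{poly}(S,R)$, and then $e^T=\operatorname{poly}(S,R)/(\delta\epsilon^2)$. Both errors are now at most $\delta$, and so is

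$$\frac{\tau(V)\,|Q|\,\sup_Q\beta}{\lambda\epsilon^2}. \tag{5}$$

The integrand defining $V'$ is Lipschitz in $z$ with constant $\operatorname{poly}(S,R,1/\delta)$, uniformly on $\mathcal B_R$. A Riemann sum with polynomially many terms therefore approximates $V'$ within $\delta$. Its coefficients are nonnegative. By rule (1), it is attainable at a price bounded by (5). ∎

The assumption $d\ge2$ is essential in Step 1, where $-2I$ must have positive determinant.

## Appendix C: Proofs of Lemma 1 and Theorems 1 and 2

**Proof of Lemma 1.** By induction, an MPN of depth $\ell$ is a continuous function of $c_i^\ell$. A uniform limit of MPNs is therefore continuous on the closure of the set of colors that occur. It extends to $\prod_\ell\Omega_\ell$ by Tietze's theorem.

Conversely, let $\mathcal A_\ell$ consist of those $G\in C(\Omega_\ell)$ for which $G(c_i^\ell)$ is a uniform limit of MPNs. This is a closed linear space containing the constants. It is closed under squaring, which is Lipschitz on bounded sets, so it is an algebra.

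The algebra $\mathcal A_0$ contains the coordinates. If $\mathcal A_\ell=C(\Omega_\ell)$, then $\mathcal A_{\ell+1}$ contains $(c,\nu)\mapsto G(c)$ and $(c,\nu)\mapsto\int G\,d\nu$ for all $G\in C(\Omega_\ell)$. These functions separate points. By the Stone–Weierstrass theorem and induction, $\mathcal A_\ell=C(\Omega_\ell)$ for every $\ell$. Finally, continuous functions of finitely many factors are dense in $C(\prod_\ell\Omega_\ell)$. ∎

Call a node function $\Phi$ *writable* if the field $\Phi e_2$ is attainable. Lemma 4 has three consequences.

- Every channel of an attainable field is writable.
- If $\Phi$ is writable, then $\pm\Phi e_p$ is attainable at price $0$ for every $p$. Hence linear combinations of writable functions are writable.
- If $\Phi$ is writable and $\alpha$ is tame, then $\alpha(x^1)\Phi$ is writable.

Affine functions of $x_i$ are writable, and so is $Wx^1=(\Delta X)^1+x^1$.

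**Lemma 5.** *If $\Phi$ is writable and globally $\operatorname{poly}(S)$-Lipschitz, then $W\Phi$ and $\cos\Phi$ are writable.*

*Proof.* Both functions are tame. Let $\Psi_\epsilon$ be the time-$\epsilon$ flow of $\Phi e_1$, where $0<\epsilon\le1/\operatorname{poly}(S)$. We include $1/\epsilon$ in the sizes below. By rule (3), $\Psi_\epsilon$ and its inverse are free. They change only the first channel, and on $\mathcal B_R$

$$\Psi_\epsilon(X)^1=x^1+\epsilon\,\Phi(X)+O\big(\epsilon^2\operatorname{poly}(S,R)\big). \tag{6}$$

Let $\Theta$ be writable. Since $\Psi_\epsilon^{-1}$ fixes the second channel, the second channel of $\Psi_\epsilon^*(\Theta e_2)$ is exactly $\Theta\circ\Psi_\epsilon$. Thus $\Theta\circ\Psi_\epsilon$ is writable.

First take $\Theta=Wx^1$. By (6),

$$\epsilon^{-1}(\Theta\circ\Psi_\epsilon-\Theta)=W\Phi+O\big(\epsilon\operatorname{poly}(S,R)\big).$$

Next take $\Theta_1=\cos(x^1/\epsilon)$ and $\Theta_2=\sin(x^1/\epsilon)$, which are writable by Lemma 2. Again by (6),

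$$\Theta_1\cdot(\Theta_1\circ\Psi_\epsilon)+\Theta_2\cdot(\Theta_2\circ\Psi_\epsilon)
=\cos\frac{\Psi_\epsilon(X)^1-x^1}{\epsilon}
=\cos\Phi+O\big(\epsilon\operatorname{poly}(S,R)\big).$$

Both left-hand sides are writable, so rule (2) finishes the proof. ∎

**Proof of Theorems 1 and 2.** *Step 1: trigonometric networks.* Define these like MPNs, but with the activations $\cos(\omega t+\theta)$, where $|\omega|\le S$ and $0\le\theta<2\pi$. At a fixed depth $\ell$, they are tame and globally $\operatorname{poly}(S)$-Lipschitz. By Lemma 5 and induction, they are writable, with exponents depending only on $\ell$. A field whose channels are such networks is therefore attainable at price $0$.

Now take an MPN of depth $\ell$ and size $S$. On $\mathcal B_{R+1}$, all its intermediate values lie in $[-L+1,L-1]$ for some $L=\operatorname{poly}(S,R)$. Extend each activation from $[-L,L]$ to a $1$-Lipschitz function of period $4L$. Its Fejér mean of degree $n$ has error $O(Ln^{-1}\log n)$ and coefficients $O(L)$. Errors grow through the network by a factor of at most $\operatorname{poly}(S)$. So the MPN is within $\delta$ of a trigonometric network of depth $\ell$ and size $\operatorname{poly}(S,R,1/\delta)$.

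*Step 2: choice of fields.* Put

$$\delta=\min\{\Gamma/2,\ c\,\varepsilon/(Re^\Lambda)\},$$

where $c>0$ is a small absolute constant. Choose a $(\delta/\Lambda)$-net of times $t_j$ in $[0,1]$. By (A), Lemma 1 and Step 1, there are trigonometric fields $V_j$ with

$$\|V_j(X)-F(t_j,X)+\Gamma\Delta X\|\le\delta\quad\text{on }\mathcal B_{R+1}.$$

There are finitely many of them, so they have a common depth and a common size $S'$. By (A) and (B), $F$ is bounded on $\mathcal B_{R+1}$ by some $K\ge1$. For a large exponent $C$ depending only on the common depth, put

$$n=\Big\lceil\big(S'RK\Lambda(1+\Gamma)/\delta\big)^C\Big\rceil,\qquad h=1/n,\qquad s_0=\lceil\Gamma n^C\rceil.$$

*Step 3: assembly.* Let $s\ge s_0$, so that $\gamma=\Gamma/s\le h^C\le\delta h$. Divide the blocks into $n$ consecutive groups of $\lfloor s/n\rfloor$ or $\lceil s/n\rceil$ blocks. The strength of each group is within $\gamma$ of $\Gamma h$, and hence is at least $\delta h$.

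In group $k=0,\dots,n-1$, choose $t_j$ nearest to $kh$. First run a network of strength at most $\delta h$ that is within $\delta h$ of $X+hV_j(X)$ on $\mathcal B_{R+1}$. Set $f=0$ in the remaining blocks, whose strength is $\Gamma h+O(\delta h)$. By (3), the group maps $X\in\mathcal B_{R+1}$ to

$$X+hV_j(X)+h\Gamma\Delta X+O(R\delta h)=X+hF(kh,X)+O(R\delta h).$$

The implied constants are absolute, since the choice of $n$ absorbs the terms of order $h^2$.

A target solution in $\mathcal B_R$ satisfies the same recursion with error $O(\Lambda Kh^2)$. By the discrete Grönwall inequality, the two trajectories differ by $O(e^\Lambda R\delta)\le\varepsilon$ at each time $kh$. This bound also keeps the network's states at those times in $\mathcal B_{R+1}$, by induction on $k$. Theorem 1 follows.

Under the hypothesis of Theorem 2, the common depth is at most $\ell+1$. Both $S'$ and $K$ are then $\operatorname{poly}(S,R,1+\Gamma,1/\delta)$, with exponents depending only on $\ell$. Substituting into the formula for $s_0$ proves Theorem 2. ∎

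## Appendix D: Proofs of Theorem 3 and Corollary 1

The output channels of a splitting network are MPNs. The output of (2) is the limit of its Euler approximations, uniformly on each $\mathcal B_R$. Hence every output is a measurable function of the color, and is color-continuous on each $\mathcal B_R$. This proves necessity in (a). It also proves necessity in (b), after passing to an almost surely convergent subsequence.

**Sufficiency in (a).** By Lemma 1, we may assume that the target is an MPN $\Phi$ of the first $m$ channels. The flow of $\Phi e_{m+1}$ leaves those channels fixed and writes $\Phi$ into the last one. Apply Theorem 1 with a larger radius.

To see that $m$ channels do not suffice, take the one-node graph. The solution map of (2) is a homeomorphism of $\mathbb R^m$. An affine function of it is constant or open, so it attains its maximum over $[-1,1]^m$ on the boundary. Its uniform distance from $1-\|x\|$ is therefore at least $1/2$.

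**Sufficiency in (b).** Fix $\varepsilon>0$. Choose $R$, points $y_1,\dots,y_K$ with distinct first coordinates, and a measurable index $\kappa=\kappa(c_o)\in\{1,\dots,K\}$ such that

$$\|X\|\le R\quad\text{and}\quad\|Y-y_\kappa\|\le\varepsilon/2$$

outside an event of probability $\varepsilon/3$. By Lusin's theorem and Lemma 1, there is an MPN $\Phi$ with $|\Phi_o-\kappa|\le1/10$ outside a further event of probability $\varepsilon/3$.

Take a small $\rho>0$. Choose $z$ so that $x_o^1\notin z+\rho(\mathbb Z+\frac12)$ almost surely. First run

$$\dot x^1=-\sin\big(2\pi(x^1-z)/\rho\big).$$

Every node moves by at most $\rho/2$. After a sufficiently long time, $x_o^1$ is within $\rho/(10K)$ of $z+\rho\mathbb Z$, outside a third event of probability $\varepsilon/3$.

Next run the field $(\rho/K)\Phi e_1$ for unit time. The function $\Phi$ is bounded and Lipschitz on $\mathcal B_{R+1}$. So, for small $\rho$, its value at $o$ changes by at most $1/10$ during the two stages. Outside the three events,

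$$x_o^1\in z+\rho\mathbb Z+\frac\rho K\,[\kappa-0.3,\ \kappa+0.3].$$

These $K$ periodic sets are at positive distance from one another. Hence a smooth periodic function $g$ satisfies $g(x_o^1)=\kappa$.

Now contract channels $2,\dots,d$ almost to zero, add $g(x^1)$ to the second channel, and contract the first channel. This brings $x_o$ as close to $\kappa e_2$ as we wish. Choose Lipschitz functions with

$$g_1(k)=y_k^1,\qquad g_p(y_k^1)=y_k^p-k\,\mathbf 1_{p=2}\qquad(1\le k\le K,\ p\ge2).$$

Add $g_1(x^2)$ to the first channel, and then add $g_p(x^1)$ to each channel $p\ge2$. The marked node ends within $\varepsilon/4$ of $y_\kappa$.

Each stage is the flow of a globally Lipschitz field with MPN channels. After a smooth change of time that stops at the junctions, their concatenation is one message-passing flow. Its trajectories from $\mathcal B_R$ are uniformly bounded. Theorem 1, with accuracy $\varepsilon/4$, gives

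$$\Pr\big(\|\mathcal N(X)_o-Y\|>\varepsilon\big)\le\varepsilon.\qquad∎$$

**Proof of Corollary 1.** No function of $c_o$ has error below the Bayes error given $c_o$. Let $\kappa(c_o)\in\{1,\dots,K\}$ be a Bayes classifier, and approximate $Y=\kappa e_1$ by Theorem 3(b). The affine scores $kx^1-k^2/2$ select $\kappa$ whenever $|x^1-\kappa|<1/2$. This proves the first claim.

If the features are distinct, they identify the nodes. The color $c_o^\ell$ then lists the features of all nodes within $\ell$ steps of $o$, and the rows of $W$ for all nodes within $\ell-1$ steps. If every node is reachable, $c_o$ therefore determines $(W,X,o)$ measurably, up to numbering. ∎

## Appendix E: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** On the two-node graph, $\Delta$ has eigenvalue $0$ on symmetric vectors and $-2$ on antisymmetric vectors.

(1) For $d=1$, the velocity of each node is increasing in the other node's feature. By the comparison principle for cooperative systems, the solution map preserves the coordinatewise order. The target fixes $(0,0)$ and sends $(0,1)$ to a vector whose first entry is $(1-e^2)/2<-3$. The uniform error is therefore at least $3/2$.

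(2) By Liouville's formula, the solution map multiplies volume in $\mathbb R^{2d}$ by $e^{-2d\Gamma}<1$. The target multiplies it by $e^{2d}$. Suppose that solution maps converge uniformly to the target on the cube. By the homotopy invariance of degree, their images eventually contain any given compact subset of the interior of the target's image. This contradicts the volume bound.

(3) Let $\varphi$ be the flow of the convection alone. At a point $(x,x)$, the variational equation shows that the derivative of the solution map is $\partial\varphi(x)$ on symmetric perturbations and $e^{-2\Gamma}\partial\varphi(x)$ on antisymmetric ones. For the target, these derivatives are $I$ and $e^2I$. Both cannot be approached at once. ∎

**Proof of Proposition 2.** Write $\mathbf H_i=\sum_jw_{ij}H(x_i,x_j)$. This field is tame and its channels are color-continuous. Formula (3) and the block estimate in Lemma 2 hold with $\mathbf H$ in place of $\Delta X$, for small steps and with polynomial factors in the errors. Thus $\mathbf H$ is attainable at price $1$, and the second claim of Lemma 2 is unchanged. Lemmas 3 and 4 do not refer to the coupling.

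Put $A=\partial_yH(z,z)$ and $\Psi(x)=z+\rho x$, where $0<\rho<1$. The maps $\Psi^{\pm1}$ are free, with size polynomial in $1/\rho$. Taylor's formula gives

$$(\Psi^*\mathbf H)_i=\rho^{-1}H(z,z)+\partial_xH(z,z)\,x_i+A\,(WX)_i+O\big(\rho\operatorname{poly}(R)\big).$$

Subtract the first two terms, which are affine in $x_i$, and apply rule (2). This shows that the field $A(WX)_i$ is attainable. So $W(\xi\cdot x)$ is writable for some nonzero row $\xi$ of $A$.

Since $d\ge2$, there is a matrix $B$ with $\det B>0$ and $\xi^{\mathsf T}B=e_1^{\mathsf T}$. It is a product of two real matrix exponentials, so $x\mapsto B^{\pm1}x$ is free. Conjugating $W(\xi\cdot x)e_2$ by this map gives $(Wx^1)B^{-1}e_2$. Hence $Wx^1$ is writable.

That is the only property of the coupling used in Lemma 5. The proof of Theorem 1 now applies with $\Gamma\mathbf H$ in place of $\Gamma\Delta X$. ∎
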